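# Asymptotic equivalence of multifractional Brownian motion and Gaussian white noise by freezing of the Hurst index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifractional Brownian motion is observed at $n$ equally spaced times. Its Hurst function, bounded by $H_+$, and its scale function are unknown and $\eta$-Hölder. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to an explicit pair of Gaussian white noise models if and only if $\eta>H_++1/2$. We deduce a functional central limit theorem in total variation and the minimax rate for the local Hurst index when the scale function is unknown.

## Introduction

The purpose of this paper is to decide when a multifractional Brownian motion (mBm) may be treated, for all statistical questions at once, as a fractional Brownian motion (fBm) whose Hurst index is frozen near each time.

The mBm of Peltier & Lévy Véhel [14] and Benassi *et al* [2] is obtained by letting the Hurst index of fBm depend on time. Bertrand, Fhima & Guillin [3] studied a local Increment Ratio Statistic for it by a freezing argument. The fractional field is smooth in the Hurst index, so they replace $H(t)$ by a constant and control the error. They also asked for a limit theorem for whole trajectories, in order to test hypotheses such as $H\ge1/2$.

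Later work treats one statistical problem at a time. Bardet & Surgailis [1] proved limit theorems for increment ratios and quadratic variations under the usual condition $\eta>\sup H$, where $\eta$ is the Hölder exponent of $H$. Shen & Hsing [17] found the minimax rate for smooth Hurst functions and a constant scale. Mies & Wilkens [12] obtained rates and a functional central limit theorem (CLT) for a different process, the Itô mBm. For constant $H$, local asymptotic normality is due to Brouste & Fukasawa [4].

Asymptotic equivalence transfers all decision problems with bounded loss simultaneously. It is known for regression [5], density estimation [13] and stationary Gaussian series [9]. The closest result is that of Butucea, Meister & Rohde [6] for locally stationary Gaussian series. They require covariance eigenvalues bounded away from $0$ and $\infty$, and an approximating dimension $K_n$ with $K_n^{10}\log n=o(n)$. Neither requirement is met here. The local spectral density of mBm has a singularity whose order is the unknown function, and our smoothness may be arbitrarily close to $1/2$. To our knowledge, no equivalence theorem was available for an unknown Hurst function.

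We show that freezing is asymptotically lossless exactly when $\eta>H_++1/2$. The proof has three main ingredients: a freezing bound summed over all dyadic scales, a proof that mBm is uniformly nondegenerate, and an interpolation of Bayes risks which treats each scale at its own speed.

Several other devices are borrowed. Freezing comes from [3], and the use of Schauder coefficients of fBm from [7]. Whitening at a reference parameter follows [9]. The exchange of two halves of the data follows [13], and the simulation of an independent pilot follows [6]. Our integration by parts along an Ornstein–Uhlenbeck path adapts that of Ledoux, Nourdin & Peccati [11].

Section 1 recalls the definitions and Section 2 describes the frozen model. The main result is stated in Section 3 and applied in Section 4. The proofs are gathered in Section 5.

## 1. Recall on mBm and the Le Cam distance

### 1.1 Definition of mBm

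Let $W$ be a Hermitian Gaussian white noise with $\mathbb E|dW(\xi)|^2=d\xi$. Set
$$B(h,t)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{h+1/2}}\,dW(\xi),\qquad X(t)=e^{S(t)}B(H(t),t).$$
Thus $X$ is the harmonizable mBm with Hurst function $H$ and scale function $e^S$.

Fix $0<H_-<H_+<1$, $\eta>0$ and $R\ge1$. The parameter $\theta=(H,S)$ ranges over
$$\Theta=\{(H,S):\ H_-\le H\le H_+,\ \|H\|_{C^\eta[0,1]}\le R,\ \|S\|_{C^\eta[0,1]}\le R\}.$$
Here $\|f\|_{C^\eta}$ is the sum of the sup norms of $f,\dots,f^{(m)}$ and the $(\eta-m)$-Hölder seminorm of $f^{(m)}$, where $m$ is the largest integer less than $\eta$. We denote by $\mathcal E_n$ the experiment of observing $(X(k/n))_{1\le k\le n}$.

### 1.2 Definition of the Le Cam distance

Put $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, let $\delta(\mathcal E,\mathcal F)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}$, the infimum being over Markov kernels. The Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the larger of $\delta(\mathcal E,\mathcal F)$ and $\delta(\mathcal F,\mathcal E)$.

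All our experiments are dominated and live on Polish spaces. We use five facts. For the first two see [10, 18], and for the third see the appendix of [16].

**(F1)** On a common space, $\Delta\le\sup_\theta\|P_\theta-Q_\theta\|_{TV}$. Taking the product with a third experiment does not increase $\Delta$.

**(F2)** $\Delta(\mathcal E,\mathcal F)$ is the supremum of the absolute difference of the Bayes risks, over finitely supported priors, finite decision sets and losses with values in $[0,1]$.

**(F3)** With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,
$$\|\mathcal N(0,\Sigma)-\mathcal N(0,\Sigma')\|_{TV}\le C\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{HS}.$$
A *Gaussian shift* is the observation of a vector $m_\theta$ of a real Hilbert space in standard white noise. It is unchanged by a fixed translation or an isometric embedding of the means. Moving each mean by at most $r$ changes it by at most $r$.

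**(F4)** Suppose that $\mathcal P$ provides a *pilot of accuracy $r$*, that is, a finitely valued estimator with $\|\hat\theta-\theta\|_\infty\le r$ outside an event of probability $p$. Suppose that $\Delta(\mathcal E,\mathcal F)\le\varepsilon$ after restriction to each ball of radius $r$ centred at a value of $\hat\theta$. Then $\Delta(\mathcal P\otimes\mathcal E,\mathcal P\otimes\mathcal F)\le p+\varepsilon$.

To see this, use the kernel attached to the observed value of $\hat\theta$.

**(F5)** Suppose that $\Sigma_0>0$ and $(1-\rho)\Sigma_0\le\Sigma_\theta\le(1+\rho)\Sigma_0$. Replacing $x\sim\mathcal N(0,\Sigma_\theta)$ by its image under a fixed linear map with $m$-dimensional kernel costs at most $C\rho\sqrt m$.

Indeed, after whitening, $\Sigma_\theta=I+K$ and the map is equivalent to an orthogonal projection $P$. Completing $Px$ by independent noise gives covariance $I+PKP$. The matrix $K-PKP$ has rank at most $2m$ and norm at most $2\rho$, so (F3) applies.

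## 2. Going from mBm to white noise by freezing

### The frozen spectrum

Freeze $\theta(t)$ at the value $(h,s)$. The sampled fBm $e^sB(h,k/n)$ has generalized spectral density $e^{2s}n^{-2h}f_h$ on $[-\pi,\pi]$, where
$$f_h(\omega)=\sum_{m\in\mathbb Z}|\omega+2\pi m|^{-2h-1}=:|\omega|^{-2h-1}\bigl(1+r_h(\omega)\bigr).$$
Write $\ell_{(h,s)}=2s-2h\log n+\log f_h$ for its logarithm, and put
$$\mu(h)=\frac1{4\pi}\int_{-\pi}^{\pi}\log f_h,\qquad \ell_h^\circ=\log f_h-2\mu(h),$$
$$\mathcal I(h)=\frac1{4\pi}\int_{-\pi}^{\pi}(\partial_h\ell^\circ_h)^2,\qquad \Phi(h)=\int_{1/2}^h\sqrt{\mathcal I(u)}\,du.$$
The functions $\mu,\mathcal I,\Phi$ are smooth on $(0,1)$. We have $\mathcal I>0$ because $\partial_h\log f_h$ is unbounded near $0$. The number $\mathcal I(h)$ is the Fisher information per observation for the Hurst index of an fBm of unknown scale.

### The white noise model

Let $\mathcal G_n$ be the experiment of observing, for $t\in[0,1]$,
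$$
\begin{aligned}
dY_1(t)&=\bigl[S(t)-H(t)\log n+\mu(H(t))\bigr]dt+(2n)^{-1/2}dW_1(t),\\
dY_2(t)&=\Phi(H(t))\,dt+n^{-1/2}dW_2(t),
\end{aligned}
$$
where $W_1,W_2$ are independent Brownian motions. The first equation records the local size of the increments. The second records their scale-free shape, which is what an increment ratio measures.

## 3. Main results

**Theorem 1 (Multifractional Brownian motion and white noise).**

i) *If $\eta>H_++1/2$, there are $C,c>0$, depending only on $\eta,R,H_-,H_+$, such that*
$$\Delta(\mathcal E_n,\mathcal G_n)\le Cn^{-c}.$$

ii) *If $\eta\le H_++1/2$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$, even when it is known that $S=0$. If $\eta<H_++1/2$, this lower limit is at least $1/2$.*

**Remarks.**

1. Part i) passes to every subset of $\Theta$, so it covers known and constant scales. The value $\eta=3/2$ suffices for every $H_+$.
2. The threshold has a simple explanation. Freezing changes a second difference at scale $2^{-j}$ by a relative amount that can reach $2^{-j(\eta-H)}$. The usual condition $\eta>H_+$ makes each error small. There are about $2^j$ differences at that scale, and the squared errors are summable when $\eta>H_++1/2$.
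3. Changing the drifts does not repair ii). The same proof excludes every white noise model of level $n^{-1/2}$ whose drift is Lipschitz in $\theta$, for the sup norm, with a constant bounded by a power of $\log n$.
4. The kernels in i) depend on the class $\Theta$. One step obtains them from (F2), so the proof is not an algorithm.

## 4. Statistical applications

Throughout this section $\eta>H_++1/2$.

### A CLT for whole trajectories

Keeping only $Y_2$ in Theorem 1 gives the following.

**Corollary 1.** *A randomization that does not depend on $\theta$ turns the data into a continuous process $\widehat Y_n$ such that the law of*
$$\Bigl(\sqrt n\Bigl[\widehat Y_n(t)-\int_0^t\Phi(H(u))\,du\Bigr]\Bigr)_{0\le t\le1}$$
*is within $Cn^{-c}$ of Wiener measure in total variation, uniformly on $\Theta$.*

The limit is free of $H$ and $S$. Since the bound is in total variation, it also applies to statistics that change with $n$, such as scans over shrinking windows.

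The hypothesis $H\ge1/2$ raised in [3] says that the drift of $Y_2$ is nonnegative. Any white noise test of this hypothesis, for instance that of Dümbgen & Spokoiny [8], can be applied to $\widehat Y_n$. It keeps its level and its power up to $Cn^{-c}$.

### Local estimation of the Hurst index

**Corollary 2.** *Fix $t^*\in(0,1)$ and put $\rho_n=(n^{\eta}\log n)^{-1/(2\eta+1)}$. Let*
$$p_n(M)=\inf_{\widehat H}\sup_{\theta\in\Theta}\mathbb P_\theta\bigl(|\widehat H-H(t^*)|>M\rho_n\bigr),$$
*the infimum being over possibly randomized estimators in $\mathcal E_n$. Then $\limsup_np_n(M)\to0$ as $M\to\infty$, and $\liminf_np_n(M)>0$ for small $M>0$.*

Thus the familiar rate $n^{-\eta/(2\eta+1)}$ of local ratio estimators is not optimal, even with an unknown scale function. The minimax rate lies strictly between it and the constant-scale rate $(n\log^2n)^{-\eta/(2\eta+1)}$ of [17].

## 5. Proofs of the main results

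Subsections 5.1–5.5 prove Theorem 1 i). By enlarging $\Theta$ we may assume that $H_++1/2<\eta<3/2$ and $\eta\ne1$. Fix $\eta'\in(H_++1/2,\eta)$, with $\eta'>1$ if $\eta>1$. Fix also
$$1/2<\alpha<\min(\eta',1),\qquad 0<h_-<H_-,\qquad H_+<h_+<\eta'-1/2.$$

All bounds are uniform in the parameters, and $n$ is large. We use the following notation.

- $L_n$ stands for a quantity $C(\log n)^C$, where $C$ may change from line to line.
- *Negligible* means $O(n^{-c})$ for some $c>0$.
- $A\equiv A'$ means $\|A-A'\|_{HS}\le L_n$.
- $\mathcal E\approx\mathcal F$ means that $\Delta(\mathcal E,\mathcal F)$ is negligible.

All our pilots fail with negligible probability.

### 5.1 Proof of freezing at all scales

We need complex parameters. The function $r_z$ is holomorphic in $z$, is $C^1$ in $\omega$, and is nonnegative for real $z$. Choose a rectangle $\Omega=[h_-,h_+]+i[-\delta_0,\delta_0]$ so thin that $\operatorname{Re}(1+r_z)\ge1/2$ for $z$ near $\Omega$. A complex-valued $\theta$ is *admissible* if $H$ takes values in $\Omega$ and $\|\theta\|_{C^{\eta'}}$ is bounded by a fixed constant.

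For $\lambda=(j,k)$ with $j\ge1$, $k$ odd and $0<k<2^j$, put $t_\lambda=k2^{-j}$ and
$$\nabla_\lambda f=f(t_\lambda+2^{-j})-2f(t_\lambda)+f(t_\lambda-2^{-j}).$$
Add one index $o$, with $j=0$, $t_o=1$ and $\nabla_of=f(1)$.

We identify a Wiener integral with its kernel in $L^2(d\xi)$. By the unitary Fourier transform we identify this kernel with a function of $x\in\mathbb R$, which is real when the integral is real. Define the kernel
$$u_\lambda(z)=2^{jz}e^{it_\lambda\xi}\bigl(2\cos(2^{-j}\xi)-2\bigr)|\xi|^{-z-1/2}.$$
For real $z$ it represents $2^{jz}\nabla_\lambda B(z,\cdot)$.

Given $N=2^J$ and $j\le J$, let $g_\lambda(z)$ be the restriction of $u_\lambda(z)(1+r_z(\xi/N))^{1/2}$ to $|\xi|\le\pi N$. By Fourier series we view it, isometrically, as a sequence indexed by $l\in\mathbb Z$, with positions $x=l/N$.

Set $u_o=g_o=0$. Let $U(z)$ and $G(z)$ be the operators with these rows. Transposes are taken without conjugation. For a family $P(z)$, let $P_H$ be the operator whose row $\lambda$ is row $\lambda$ of $P(H(t_\lambda))$.

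**Lemma 1.**

(a) *Locally uniformly in $0<\operatorname{Re}z<1$, we have $\|U(z)\|_{op}\le C$ and $\|(x-t_\lambda)u_\lambda(z)\|\le C2^{-j}$. The same holds for $G(z)$ near $\Omega$, uniformly in $N$.*

(b) *Off the index $o$, $U(z)U(1-z)^T=4\pi I$. On the levels $j\le J$, $G(z)G(z)^T=U(z)U(z)^T$.*

(c) *Let $\theta$ be admissible. Let $P,P'$ both belong to $\{U(z),U(1-z)\}$, or both equal $G(z)$. Then $\|P_H\|_{op}\le C$ and $\|P_H(P'_H)^T-(PP'^T)_H\|_{HS}\le C$.*

**Proof.** (a) Put $h=\operatorname{Re}z$, $y_j=2^{-j}|\xi|$ and $q_j(\xi)=\sum_kc_{(j,k)}e^{ik2^{-j}\xi}$. The kernels of $\sum c_\lambda u_\lambda$ and $\sum c_\lambda g_\lambda$ are bounded by
$$C\sum_j2^{-j/2}|q_j(\xi)|\min\bigl(y_j^{3/2-h},y_j^{-1/2-h}\bigr).$$
Since $\sum_j\min(y_j,1/y_j)^h\le C$, Cauchy–Schwarz bounds the square of this by $C\sum_j2^{-j}|q_j|^2(1+y_j)^{-1-h}$. Parseval's identity on each period of $q_j$ bounds the integral by $C\|c\|^2$.

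The second bound follows by differentiating $e^{-it_\lambda\xi}u_\lambda$ in $\xi$. For $g_\lambda$ the extra factor has derivative $O(1/N)$, and evenness ensures that there is no jump at $\pm\pi N$.

(b) The entries of the first product are $2^{jz+j'(1-z)}\operatorname{cov}(\nabla_\lambda B(\frac12,\cdot),\nabla_{\lambda'}B(\frac12,\cdot))$. These Brownian second differences are independent, with variances $4\pi2^{-j}$. The second identity follows by periodizing the integral in $\xi$.

(c) Extend $H$ by constants outside $[0,1]$. For $w$ on a fixed contour around $\Omega$, let $\phi_w=[2\pi i(w-H)]^{-1}$ and $\mathsf R(w)=\operatorname{diag}(\phi_w(t_\lambda))$. Cauchy's formula gives $P_H=\oint\mathsf R(z)P(z)\,dz$, whence the first bound.

By (a), $\||x-t_\lambda|^\alpha p_\lambda\|\le C2^{-j\alpha}$ for each row $p_\lambda$ of $P(z)$. Therefore
$$\|\mathsf R(w)P(z)-P(z)\phi_w\|_{HS}^2\le C\sum_j2^{j(1-2\alpha)}\le C,$$
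and likewise for $P'$. So $\mathsf R(w)$ commutes with $P(z)P'(w)^T$ up to a bounded Hilbert–Schmidt error. In
$$P_H(P'_H)^T=\oint\!\!\oint\mathsf R(z)P(z)P'(w)^T\mathsf R(w)\,dz\,dw,$$
move $\mathsf R(w)$ to the left. The resulting integral is $(PP'^T)_H$. ∎

Let $M_\theta$ be the operator whose row $m_\lambda$ is the kernel of $e^{-S(t_\lambda)}2^{jH(t_\lambda)}\nabla_\lambda X$. The same formula defines it for complex $\theta$.

**Lemma 2 (Freezing).** *For admissible $\theta$,*
$$\|m_\lambda-u_\lambda(H(t_\lambda))\|\le C\bigl(2^{-j(\eta'-h_+)}+2^{-j\alpha}\bigr).$$
*In particular, $\|M_\theta-U_H\|_{HS}\le C$ and $\|M_\theta\|_{op}\le C$.*

**Proof.** The index $o$ is trivial. For $p=(z,s)$, let $b(p,t)=e^s(e^{it\xi}-1)|\xi|^{-z-1/2}$. This element of $L^2$ is holomorphic in $p$, with bounded derivatives.

Put $p=\theta(t_\lambda)$, $t_\pm=t_\lambda\pm2^{-j}$ and $\epsilon_\pm=\theta(t_\pm)-p$. Before normalization, the freezing error is
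$$\partial_pb(p,t_\lambda)(\epsilon_++\epsilon_-)+\sum_\pm\bigl[\partial_pb(p,t_\pm)-\partial_pb(p,t_\lambda)\bigr]\epsilon_\pm+O(|\epsilon_+|^2+|\epsilon_-|^2).$$
We have $|\epsilon_++\epsilon_-|\le C2^{-j\eta'}$ and $|\epsilon_\pm|\le C2^{-j\min(\eta',1)}$. By scaling, the bracket has norm at most $Cj2^{-j\operatorname{Re}z}$. Multiplying by $2^{jz}$ gives the claim. Both exponents in the claim exceed $1/2$, so the squares are summable over $\lambda$. ∎

**Lemma 3 (Nondegeneracy).** *Let $\mathcal K\subset C^{\eta'}$ be a compact set of real parameters with $h_-<H<h_+$. There is $c>0$ such that $M_\theta M_\theta^T\ge cI$ on $\mathcal K$.*

**Proof.** By Lemmas 1 and 2, $U_{1-H}M_\theta^T$ is $4\pi I$ plus a compact operator. Hence $M_\theta^T$ is bounded below as soon as it is injective. Lemma 2 and Cauchy's estimates show that $\theta\mapsto M_\theta$ is continuous in operator norm, so the bound is then uniform on $\mathcal K$.

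Suppose that $M_\theta^Tc=0$ with $c\in\ell^2$, and define
$$\psi(f)=\sum_\lambda c_\lambda e^{-S(t_\lambda)}2^{jH(t_\lambda)}\nabla_\lambda f.$$
By Cauchy–Schwarz, $\psi$ is continuous on $C^\beta[0,1]$ for every $\beta>h_++1/2$. Since $U(h_+)$ is bounded, $\psi$ is also continuous on the $L^2$-Sobolev space of order $h_++1/2$ on $\mathbb R$.

The assumption says that $\psi\bigl(e^S(e^{it\xi}-1)\xi^{-H}\bigr)=0$ for all $\xi>0$. Put $\xi=e^w$, expand, and continue analytically:
$$\sum_{k\ge1}\frac{i^k}{k!}e^{kw}F_k(w)=0\quad(w\in\mathbb C),\qquad F_k(w)=\psi(e^St^ke^{-wH}).$$
The functions $F_k$ are entire, and $|F_k(w)|\le Ck^2(1+|w|)^2\max_te^{-H(t)\operatorname{Re}w}$.

Suppose that $k$ is the first index with $F_k\ne0$. Solving the identity for $F_k$ gives
$$|F_k(w)|\le C_k(1+|w|)^2e^{(1-h_+)\operatorname{Re}w}\qquad(\operatorname{Re}w\le0).$$
In the right half-plane $F_k$ also has polynomial growth. By Liouville's theorem it is a polynomial. Since $h_+<1$, it tends to $0$ as $w\to-\infty$, which is a contradiction.

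Thus $\psi(e^St^k)=F_k(0)=0$ for all $k\ge1$. Polynomial approximation in $C^\beta$, with $h_++1/2<\beta<\eta'$, gives $\psi(f)=0$ for all smooth $f$ with $f(0)=0$. By Sobolev continuity this extends to continuous piecewise linear $f$ with $f(0)=0$, because $h_++1/2<3/2$. Taking the Schauder tent functions and $f(t)=t$ gives $c=0$. ∎

### 5.2 A calculus for time-varying spectra

A *symbol* is a function $a(t,\omega)$ on $[0,1]\times[-\pi,\pi]$ that is even in $\omega$. Let $\|\cdot\|_{BV}$ be the sup norm plus the total variation in $\omega$. Define the two algebra norms
$$|a|_0=\sup_t\|a(t,\cdot)\|_{BV},\qquad |a|_\alpha=|a|_0+\sup_{t\ne t'}\frac{\|a(t,\cdot)-a(t',\cdot)\|_{BV}}{|t-t'|^\alpha}.$$
The coefficients $\check a(t,k)=\frac1{2\pi}\int a(t,\omega)e^{ik\omega}d\omega$ satisfy
$$|\check a(t,k)|\le\frac{C|a|_0}{1+|k|},\qquad|\check a(t,k)-\check a(t',k)|\le\frac{C|a|_\alpha|t-t'|^\alpha}{1+|k|}.\tag{1}$$
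Put $\operatorname{Op}(a)=(\check a(k/n,k-l))_{1\le k,l\le n}$, and let $T(a)$ be its symmetric part. Note that $T(1)=I$.

**Lemma 4.**

(a) *$\|\operatorname{Op}(a)\|_{op}\le L_n|a|_0$ and $\|\operatorname{Op}(a)\|_{HS}\le C\sqrt n\,|a|_0$.*

(b) *$\|\operatorname{Op}(a)-T(a)\|_{HS}\le C|a|_\alpha$ and $\|T(a)T(b)-T(ab)\|_{HS}\le L_n|a|_\alpha|b|_\alpha$.*

(c) *There is a linear isometry $\iota$ from matrices into complex $L^2(\frac n{2\pi}dt\,d\omega)$ such that $\|\iota T(a)-a\|\le L_n|a|_\alpha$.*

**Proof.** Part (a) follows from (1). Since $\alpha>1/2$,
$$\sum_{1\le k,l\le n}\frac{|(k-l)/n|^{2\alpha}}{(1+|k-l|)^2}\le C,\qquad\sum_{1\le k\le n}\ \sum_{l\notin[1,n]}\frac1{(1+|k-l|)^2}\le C\log n.\tag{2}$$
The first sum gives the first bound in (b).

The matrix $K=((1+|l-m|)^{-1})_{l\in\mathbb Z,\,1\le m\le n}$ has operator norm $O(\log n)$. To see this, use Schur's test for $|l|\le2n$ and the Hilbert–Schmidt norm for the other rows. Now
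$$\operatorname{Op}(ab)_{km}=\sum_{l\in\mathbb Z}\check a(k/n,k-l)\,\check b(k/n,l-m).$$
By (1), $\operatorname{Op}(a)\operatorname{Op}(b)-\operatorname{Op}(ab)$ is bounded entrywise by $C|a|_\alpha|b|_\alpha K'K$, where the squared entries of $K'$ are the summands in (2). This proves (b).

For (c), take $\iota A(t,\omega)=\sum_lA_{kl}e^{-i(k-l)\omega}$ when $(k-1)/n<t\le k/n$. The missing columns and the symmetrization are controlled by (2). Discretizing $t$ costs at most $n^{1/2-\alpha}|a|_\alpha$. ∎

To a family $a=(a_\theta)$ of real symbols we attach two experiments:

- $\mathcal C(a)$ is the observation of $\mathcal N(0,T(e^{a_\theta}))$. It is well defined when $|a_\theta|_0$ is negligible.
- $\mathcal W(a)$ is the Gaussian shift with mean $a_\theta$ in $L^2(\frac n{4\pi}dt\,d\omega)$.

### 5.3 Proof of localization

Fix $\theta_0\in\Theta$ and put
$$\Theta_0=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le n^{-1/40}\},\qquad a_\theta(t,\omega)=(\ell_{\theta(t)}-\ell_{\theta_0(t)})(|\omega|\vee n^{-1}).$$
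By interpolation between Hölder norms, $\|\theta-\theta_0\|_{C^{\eta'}}\le n^{-2\epsilon}$ on $\Theta_0$ for some $\epsilon>0$.

The first two derivatives of $p\mapsto\ell_p(|\cdot|\vee n^{-1})$ are $O(\log n)$ in $BV$. Hence, also for admissible complex parameters,
$$|a_\theta|_\alpha\le L_n\|\theta-\theta_0\|_{C^{\eta'}},\qquad|a_\theta-a_{\theta'}|_0\le L_n\|\theta-\theta'\|_\infty.\tag{3}$$

**Lemma 5.** *On $\Theta_0$ we have $\mathcal E_n\approx\mathcal C(a)$, uniformly in $\theta_0$.*

**Proof.** *Step 1: a dyadic grid.* Take $N=2^J\in[n,2n)$ and $\tau=N/n$. Extend $\theta$ to $[0,2]$ by $\theta(1+u)=\theta(1)+\theta'(1)\chi(u)$. Here $\chi$ is a fixed smooth function with $\chi(0)=0$, $\chi'(0)=1$ and small sup norm. The last term is omitted if $\eta<1$. Set
$$\tilde\theta(t)=\bigl(H(\tau t),\ S(\tau t)+H(\tau t)\log\tau\bigr).$$
The map $\theta\mapsto\tilde\theta$ is linear and bounded on $C^\eta$ and on $C^{\eta'}$. All the $\tilde\theta$ lie in one set $\mathcal K$ as in Lemma 3.

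The fields $B(h,\tau t)$ and $\tau^hB(h,t)$ have the same law. So the data are distributed as $(\tilde X(k/N))_{k\le n}$, where $\tilde X$ has parameter $\tilde\theta$.

For $j\le J$ let $d_\lambda=e^{-\tilde S_0(t_\lambda)}2^{j\tilde H_0(t_\lambda)}\nabla_\lambda\tilde X$. The covariance of $d$ is
$$\Sigma_\theta=D_\theta M_{\tilde\theta}M_{\tilde\theta}^TD_\theta,\qquad D_\theta=\operatorname{diag}\bigl(e^{(\tilde S-\tilde S_0)(t_\lambda)}2^{-j(\tilde H-\tilde H_0)(t_\lambda)}\bigr),$$
restricted to these levels.

Let $\theta_\zeta=\theta_0+\zeta(\theta-\theta_0)$ for $\zeta\in\mathbb C$, $|\zeta|\le n^\epsilon$. On this disc $\tilde\theta_\zeta$ is admissible, and $D_{\theta_\zeta}$ and $\Sigma_{\theta_\zeta}$ are bounded and holomorphic. The Schwarz lemma gives $\|\Sigma_\theta-\Sigma_{\theta_0}\|_{op}\le Cn^{-\epsilon}$, while $\Sigma_{\theta_0}\ge cI$ by Lemma 3.

The data are a fixed surjective linear image of $d$, so they satisfy the hypothesis of (F5) with $\rho=Cn^{-\epsilon}$. Let $\Lambda_n$ be the set of indices with $1\le j\le J$ and $t_\lambda+2^{-j}\le n/N$. It has between $n-J-1$ and $n$ elements, and the corresponding $d_\lambda$ are observed. By (F5), keeping only these has negligible cost. From now on all rows are restricted to $\Lambda_n$.

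*Step 2: factorization.* In this step $\theta$ stands for any $\theta_\zeta$. Let $\Gamma_\theta$ consist of the columns $1,\dots,n$ of $D_\theta G_{\tilde H}$, and put $\Gamma_0=\Gamma_{\theta_0}$. By Lemma 1(a), the other columns have total squared norm at most
$$C\sum_{\lambda\in\Lambda_n}\frac{2^{-2j}}{\min(t_\lambda,\,n/N-t_\lambda)^2}\le CJ.\tag{4}$$
Lemmas 1 and 2 therefore give
$$\Sigma_\theta\equiv D_\theta(UU^T)_{\tilde H}D_\theta=D_\theta(GG^T)_{\tilde H}D_\theta\equiv\Gamma_\theta\Gamma_\theta^T.$$

Put $b=e^{a_\theta/2}$, so that $|b|_\alpha\le C$ by (3). Write $g^0_\lambda=g_\lambda(\tilde H_0(t_\lambda))$. For $|\xi|\ge\tau$, row $\lambda$ of $D_\theta G_{\tilde H}$ equals $b(\tau t_\lambda,\xi/N)\,g^0_\lambda$. For $|\xi|<\tau$ both functions are $O(2^{-j})$, an error which is square summable over $\lambda$.

Up to that error, the entry $(\lambda,m)$ of $\Gamma_\theta$ is $\sum_{l\in\mathbb Z}g^0_\lambda(l)\,\check b(\tau t_\lambda,l-m)$. By (1), this differs from the same entry of $\Gamma_0\operatorname{Op}(b)$ by at most
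$$C\sum_{l\in\mathbb Z}|g^0_\lambda(l)|\bigl(\mathbf 1_{l\notin[1,n]}+|l/N-t_\lambda|^\alpha\bigr)K_{lm}.$$
Now (4), Lemma 1(a) and $\|K\|_{op}\le L_n$ give $\Gamma_\theta\equiv\Gamma_0\operatorname{Op}(b)$. By Lemma 4, the matrix
$$\mathsf E(\zeta)=\Sigma_{\theta_\zeta}-\Gamma_0T(e^{a_{\theta_\zeta}})\Gamma_0^T$$
satisfies $\|\mathsf E(\zeta)\|_{HS}\le L_n$ for $|\zeta|\le n^\epsilon$. It is holomorphic, so
$$\|\mathsf E(1)-\mathsf E(0)\|_{HS}\le L_nn^{-\epsilon}.\tag{5}$$

*Step 3: removing the error at $\theta_0$.* Write $\Gamma_0=(\Gamma_0\Gamma_0^T)^{1/2}O$ with $OO^T=I$, and put $\Gamma=\Sigma_{\theta_0}^{1/2}O$. For $A\ge cI$ and $A'\ge0$, the identity
$$A-A'=\sqrt A\,(\sqrt A-\sqrt{A'})+(\sqrt A-\sqrt{A'})\sqrt{A'}$$
gives $\|\sqrt A-\sqrt{A'}\|_{HS}\le c^{-1/2}\|A-A'\|_{HS}$. Hence $\Gamma\equiv\Gamma_0$.

With $Q=T(e^{a_\theta}-1)$, we have
$$\Sigma_\theta-\Gamma T(e^{a_\theta})\Gamma^T=\mathsf E(1)-\mathsf E(0)+\Gamma_0Q\Gamma_0^T-\Gamma Q\Gamma^T.$$
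This is negligible in Hilbert–Schmidt norm, by (5) and because $\|Q\|_{op}$ is negligible. By (F3), $d$ is within negligible total variation of $\Gamma x$, where $x$ is the observation in $\mathcal C(a)$. Finally, $\Gamma$ depends only on $\theta_0$ and has a kernel of dimension at most $J+1$, so (F5) concludes. ∎

**Lemma 6.** *In each of $\mathcal E_n$ and $\mathcal G_n$ there is an estimator with $\|\hat\theta-\theta\|_\infty\le n^{-1/10}$ outside an event of negligible probability.*

**Proof.** In white noise of level $m^{-1/2}$, averages over intervals of length $m^{-1/(2\alpha+1)}$ estimate an $\alpha$-Hölder drift with uniform error
$$O(m^{-\alpha/(2\alpha+1)}\log m),\tag{6}$$
outside probability $O(1/m)$. In $\mathcal G_n$, recover $H$ from $Y_2$ and then $S$ from $Y_1$. This loses only logarithmic factors.

In $\mathcal E_n$, cut $[0,n/N]$ into equal intervals of length about $n^{-1/4}$. For $j=J-1,J$, let $V_j$ be the average of $(\nabla_\lambda\tilde X)^2$ over the $\lambda\in\Lambda_n$ of level $j$ in one interval. By Lemma 2, for every $t$ in that interval,
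$$\mathbb EV_j=e^{2\tilde S(t)}4^{-j\tilde H(t)}v(\tilde H(t))\bigl(1+O(n^{-1/8})\bigr),$$
where $v(h)=\|u_\lambda(h)\|^2$ is smooth, positive and independent of $\lambda$.

Since $M_{\tilde\theta}$ is bounded, $\operatorname{var}V_j\le Cn^{-3/4}(\mathbb EV_j)^2$. By Chebyshev's inequality, all relative errors are $O(n^{-1/8})$ outside probability $O(n^{-1/4})$. The ratio $V_{J-1}/V_J$ then gives $\tilde H$, and $V_J$ gives $\tilde S$, with error $O(n^{-1/8}\log n)$. ∎

### 5.4 Proof of the local white noise approximation

**Lemma 7.** *Let $b=(b_\theta)$ be any family of real symbols with $|b_\theta|_0\le\gamma$ and $|b_\theta|_\alpha\le\rho$, where $\gamma\le\rho$ and $\rho$ is negligible. Then*
$$\Delta(\mathcal C(b),\mathcal W(b))\le L_n(\rho+\sqrt n\,\gamma^2).$$

**Proof.** *Step 1: reduction.* Let $\mathbb S$ be the space of real symmetric matrices with the Hilbert–Schmidt product, and put $A=A_\theta=T(b_\theta)/\sqrt2$. By Lemma 4(c), we may replace $\mathcal W(b)$ by the Gaussian shift with mean $A$ in $\mathbb S$. Moreover,
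$$T(e^b)-(I-T(b))^{-1}=T(e^b-1-b)-T(b)^2(I-T(b))^{-1}$$
has Hilbert–Schmidt norm at most $L_n\sqrt n\gamma^2$. So we may replace $\mathcal C(b)$ by the family $\mathcal N(0,(I-\sqrt2A)^{-1})$.

*Step 2: dyadic blocks.* For $r,k\in\mathbb Z/n\mathbb Z$, define matrices
$$(e_{r,k})_{lm}=n^{-1/2}e^{2\pi irl/n}\,\mathbf 1_{m=l-k\bmod n}.$$
They form an orthonormal basis of the complex matrices, and $\|e_{r,k}\|_{op}=n^{-1/2}$.

Write $|r|$ for the cyclic distance to $0$. For $\nu=(\nu_1,\nu_2)$, let $\Pi_\nu$ project on the span of the $e_{r,k}$ with
$$2^{\nu_1}\le1+|r|<2^{\nu_1+1},\qquad2^{\nu_2}\le1+|k|<2^{\nu_2+1}.$$
Put $\kappa_\nu=2^{\nu_1+\nu_2}$. There are at most $L_n$ nonzero blocks, and $\Pi_\nu$ has rank at most $4\kappa_\nu$. Each $\Pi_\nu$ commutes with transposition and conjugation, so it preserves $\mathbb S$. We claim that
$$\|\Pi_\nu A\|_{op}\le L_n\gamma,\qquad\|\Pi_\nu A\|_{HS}\le C\sqrt n\,\min(\gamma,\rho\kappa_\nu^{-1/2}).\tag{7}$$

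It suffices to treat $\operatorname{Op}(b)$. By (1), its $k$-th cyclic diagonal $q_k$ has sup norm at most $C\gamma/(1+|k|)$. On this diagonal $\Pi_\nu$ vanishes or acts as a difference of Dirichlet projections, whose norms on $\ell^\infty$ are $O(\log n)$. Together with Lemma 4(a), this gives the bounds involving $\gamma$.

Each $q_k$ is Hölder on two arcs, so (1) also gives
$$\sum_l|q_k(l+u)-q_k(l)|^2\le\frac{C\rho^2\,u}{(1+|k|)^2}\qquad(1\le u\le n).$$
For $\nu_1\ge1$, take $u=\lceil n2^{-\nu_1-3}\rceil$. Then $|e^{2\pi iru/n}-1|\ge c$ throughout the block. Parseval's identity and summation over $k$ give the remaining bound. For $\nu_1=0$, that bound follows from the sup norm of $q_k$.

*Step 3: interpolation of Bayes risks.* From here to the end of the proof, $t\in[0,\infty]$ is an interpolation parameter. On $\mathbb S$ define the operators
$$\mathcal L=\sum_\nu\kappa_\nu\Pi_\nu,\qquad E_t=e^{-t\mathcal L},\qquad F_t=(1-E_t^2)^{1/2}.$$
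Under a reference measure, let $x\in\mathbb R^n$ and $Z\in\mathbb S$ be independent standard Gaussian vectors. Put
$$V=(xx^T-I)/\sqrt2,\qquad Y_t=E_tV+F_tZ.$$
Let $P_{t,\theta}$ have density proportional to $\exp\langle A_\theta,Y_t\rangle$. Under $P_{t,\theta}$ the vectors $x$ and $Z$ remain independent, with
$$x\sim\mathcal N(0,\Sigma),\quad\Sigma=(I-\sqrt2E_tA)^{-1},\qquad Z\sim\mathcal N(F_tA,\mathrm{Id}).$$
By (7), $\|\Sigma-I\|_{op}\le L_n\gamma$. These laws are continuous in $t\in[0,\infty]$ for total variation. At $t=0$ and $t=\infty$ they give the two experiments of Step 1, each with an independent uninformative component.

Fix a prior $\pi$ and a loss $w$ as in (F2). The Bayes risk is
$$\mathcal R(t)=\int\min_d\sum_\theta\pi_\theta\,w(\theta,d)\,dP_{t,\theta},$$
and a minimizing decision $d_t$ can be chosen as a function of $Y_t$.

A minimum of finitely many $C^1$ functions is locally absolutely continuous, and its derivative is almost everywhere that of a minimizing function. Also, the logarithmic derivative in $t$ of the density of $P_{t,\theta}$ is $\langle A_\theta,\dot Y_t\rangle$ minus its mean. Fubini's theorem shows that $\mathcal R$ is locally absolutely continuous on $(0,\infty)$, with
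$$\mathcal R'(t)=\sum_\theta\pi_\theta\operatorname{cov}_{t,\theta}\bigl(w(\theta,d_t(Y_t)),\ \langle A_\theta,\dot Y_t\rangle\bigr).\tag{8}$$

*Step 4: the covariance bound.* Fix $t$ and $\theta$, and drop them from the notation. Put $v=\mathcal LEA$. We show that for every measurable $\varphi:\mathbb S\to[0,1]$,
$$|\operatorname{cov}(\varphi(Y),\langle A,\dot Y\rangle)|\le L_n\|v\|_{HS}\bigl(\gamma+(nt)^{-1/2}\bigr).\tag{9}$$
By approximation in $L^2$ we may take $\varphi$ smooth and compactly supported, with gradient $\varphi'$. With $\bar v=\Sigma^{-1}v\Sigma^{-1}$,
$$\langle A,\dot Y\rangle=\langle F^{-1}Ev,Z\rangle-\langle\bar v,V\rangle+\langle\bar v-v,V\rangle.$$
The last term has standard deviation at most $C\|\bar v-v\|_{HS}\le L_n\gamma\|v\|_{HS}$. For the other two, Gaussian integration by parts in $Z$ and in $x$ gives
$$\operatorname{cov}(\varphi(Y),\langle F^{-1}Ev,Z\rangle)=\mathbb E\langle E\varphi'(Y),v\rangle,$$
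$$\operatorname{cov}(\varphi(Y),\langle\bar v,V\rangle)=\mathbb E\langle E\varphi'(Y),\Sigma\bar v\,xx^T\rangle.$$

Let $\Xi$ be the symmetric part of $\Sigma\bar v(xx^T-\Sigma)$. Since $\Sigma\bar v\Sigma=v$, the difference of these two covariances is
$$-\mathbb E\langle\varphi'(Y),E\Xi\rangle=-\mathbb E\bigl[\varphi(Y)\langle F^{-1}E\Xi,\ Z-FA\rangle\bigr].$$
Here we integrated by parts again in $Z$, which is independent of $\Xi$. The square of this quantity is at most $\mathbb E\|F^{-1}E\Xi\|_{HS}^2$.

On block $\nu$ we have $F^{-2}E^2\le(2\kappa_\nu t)^{-1}$. The coordinate of $\Sigma\bar v\,xx^T$ along $e_{r,k}$ is the quadratic form $x^Te_{r,k}^*\Sigma\bar v\,x$, whose variance is at most $C\|v\|_{HS}^2/n$. Therefore
$$\mathbb E\|F^{-1}E\Xi\|_{HS}^2\le\sum_\nu\frac{4\kappa_\nu}{2\kappa_\nu t}\cdot\frac{C\|v\|_{HS}^2}n\le\frac{L_n\|v\|_{HS}^2}{nt}.$$
This proves (9).

Finally, $\|v\|_{HS}\le\sum_\nu\kappa_\nu e^{-\kappa_\nu t}\|\Pi_\nu A\|_{HS}$. Integrating (8) and using (7), we obtain
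$$|\mathcal R(\infty)-\mathcal R(0)|\le L_n\sup_\theta\sum_\nu\bigl(\gamma+\sqrt{\kappa_\nu/n}\bigr)\|\Pi_\nu A_\theta\|_{HS}\le L_n(\sqrt n\gamma^2+\rho).$$
We conclude by (F2). ∎

### 5.5 End of the proof of Theorem 1 i)

Steps 1 to 4 take place on $\Theta_0$. Put $\gamma_n=L_nn^{-\alpha/(2\alpha+1)}$. Since $\alpha>1/2$, the quantity $\sqrt n\gamma_n^2$ is negligible.

*Step 1: splitting the frequencies.* As $\omega\to0$, $\partial_h\log f_h(\omega)=-2\log|\omega|+o(1)$, uniformly in $h\in[H_-,H_+]$. Fix a small $\omega_0$ and put
$$\mathsf W_i=\{2^i\omega_0\le|\omega|<2^{i+1}\omega_0\},\qquad1\le i\le4.$$
The average of $\partial_h\log f_h$ over $\mathsf W_i$ then exceeds its average over $\mathsf W_{i+1}$ by at least $1$. Let $\mathsf B_1=\mathsf W_1\cup\mathsf W_2$, let $\mathsf B_2$ be its complement, and put $a^i=a\mathbf 1_{\mathsf B_i}$.

By Lemma 4, $T(\mathbf 1_{\mathsf B_1})^2\equiv T(\mathbf 1_{\mathsf B_1})$. Rounding the eigenvalues to $0$ or $1$ gives complementary orthogonal projections $P_i\equiv T(\mathbf 1_{\mathsf B_i})$.

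Append an independent standard Gaussian vector to the observation in $\mathcal C(a)$, and apply the orthogonal matrix $\begin{pmatrix}P_1&P_2\\P_2&P_1\end{pmatrix}$. The new covariance is the identity plus the blocks $P_iT(e^a-1)P_{i'}$. By (3) and Lemma 4, these blocks differ from $\mathbf 1_{i=i'}T(e^{a^i}-1)$ by a negligible Hilbert–Schmidt error. Hence
$$\mathcal C(a)\approx\mathcal C(a^1)\otimes\mathcal C(a^2).$$

*Step 2: accurate pilots.* Let $\varphi(y)$ be $y$ or $e^y$, and let $i\in\{1,3\}$. For $\theta,\theta'\in\Theta_0$,
$$|\theta(t)-\theta'(t)|\le C\log n\max_{i'\in\{i,i+1\}}\Bigl|\int_{\mathsf W_{i'}}\bigl[\varphi(a_\theta)-\varphi(a_{\theta'})\bigr](t,\omega)\,d\omega\Bigr|.\tag{10}$$
Indeed, use the coordinates $(2s-2h\log n,\,h)$. By Step 1, the Jacobian of the two integrals at $\theta_0(t)$ has a bounded inverse. It varies by $o(1)$ on the convex neighbourhood under consideration.

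Cut $\{1,\dots,n\}$ into blocks of $m\asymp n^{2\alpha/(2\alpha+1)}$ consecutive indices. In $\mathcal C(a^1)$, for $\mathsf W=\mathsf W_1,\mathsf W_2$, average $x_k(T(\mathbf 1_{\mathsf W})x)_k$ over a block.

Since $T(\mathbf 1_{\mathsf W})T(e^{a^1})\equiv T(\mathbf 1_{\mathsf W}e^a)$, the mean of this statistic is within $L_nm^{-1/2}$ of the block average of $\frac1{2\pi}\int_{\mathsf W}e^{a(k/n,\omega)}d\omega$. Its standard deviation is at most $L_nm^{-1/2}$, and Gaussian quadratic forms have exponential tails. The variation of the target within a block is $O((m/n)^\alpha)$. So we estimate $\int_{\mathsf W}e^{a(t,\omega)}d\omega$ within $\gamma_n$, uniformly in $t$.

Choose the best fitting element of a finite $n^{-1}$-net of $\Theta_0$. By (10), it is a pilot of accuracy $\gamma_n$. In $\mathcal W(a^2)$ we obtain such a pilot from (6) and (10), using $\mathsf W_3$ and $\mathsf W_4$.

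*Step 3: replacing the two halves.* Restrict the parameter to a ball of radius $\gamma_n$ around $\theta_1\in\Theta_0$, and put $b_\theta=a^i_\theta-a^i_{\theta_1}$. Multiply the observation in $\mathcal C(a^i)$ by the invertible matrix $T(\exp(-a^i_{\theta_1}/2))$.

All the symbols involved equal $1$ up to a term that is negligible in $|\cdot|_\alpha$. By Lemma 4, the new covariance is $T(e^{b_\theta})$ up to a negligible Hilbert–Schmidt error. By (3) and Lemma 7, $\mathcal C(b)\approx\mathcal W(b)$, which is a translate of $\mathcal W(a^i)$. Two applications of (F4) now give
$$\mathcal C(a^1)\otimes\mathcal C(a^2)\approx\mathcal C(a^1)\otimes\mathcal W(a^2)\approx\mathcal W(a^1)\otimes\mathcal W(a^2).$$
The last experiment is equivalent to $\mathcal W(a)$.

*Step 4: reduction to $\mathcal G_n$.* The function $a_\theta-(\ell_\theta-\ell_{\theta_0})$ is supported in $|\omega|\le1/n$, where it is bounded by $Cn^{-1/40}(1+|\log|n\omega||)$. Its norm in $L^2(n\,dt\,d\omega)$ is negligible. Thus $\mathcal W(a)\approx\mathcal W(\ell_\theta)$.

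The decomposition
$$\ell_{\theta(t)}=2\bigl[S(t)-H(t)\log n+\mu(H(t))\bigr]+\ell^\circ_{H(t)}$$
is orthogonal, and its first component is exactly the observation of $Y_1$. It remains to compare $\mathcal W(\ell_H^\circ)$ with the observation of $Y_2$.

Each of these is equivalent to two independent copies with doubled noise variance. Each copy gives a pilot for $H$ of accuracy $\gamma_n$, by (6). For $Y_2$ we use $\Phi'\ge c$. For $\mathcal W(\ell^\circ_H)$ we use the difference of the averages over $\mathsf W_1$ and $\mathsf W_2$.

On a ball of radius $\gamma_n$ around a function $H_1$, linearizing the means costs $O(\sqrt n\gamma_n^2)$. The linear parts are $(H-H_1)\partial_h\ell^\circ_{H_1}$ and $(H-H_1)\Phi'(H_1)$. They correspond under an isometry, by the definition of $\Phi$. Two more applications of (F4), together with Lemma 5, give $\mathcal E_n\approx\mathcal G_n$ on $\Theta_0$, uniformly in $\theta_0$.

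*Step 5: from $\Theta_0$ to $\Theta$.* Let $\mathcal P$ be an independent observation of $\theta$ in white noise of level $n^{-1/20}$. Following [6], we simulate it by adding such noise to the estimator of Lemma 6.

Conditionally on the data, and when that estimator succeeds, the total variation error is $O(n^{1/20}n^{-1/10})$. Hence $\mathcal E_n\approx\mathcal P\otimes\mathcal E_n$ and $\mathcal G_n\approx\mathcal P\otimes\mathcal G_n$.

By (6) with $m=n^{1/10}$, and projection on a finite net of $\Theta$, the experiment $\mathcal P$ gives a pilot of accuracy $n^{-1/40}$. Then (F4) and Step 4 finish the proof. ∎

### 5.6 Proof of Theorem 1 ii)

Put $h=H_+$. If $\eta=h+1/2$, let $\beta=\eta$. Otherwise choose $\max(\eta,1/2)<\beta<h+1/2$. Take $S=0$ and
$$H_0(t)=h,\qquad H_1(t)=h-\varepsilon_n\sin^2(\pi nt/2),\qquad\varepsilon_n=c_0n^{-\beta}.$$
For small $c_0>0$ both parameters belong to $\Theta$. Their laws $Q_0,Q_1$ in $\mathcal G_n$ satisfy
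$$\|Q_0-Q_1\|_{TV}\le C\sqrt n\,\varepsilon_n\log n\to0.$$

In $\mathcal E_n$, with $m=\lfloor n/2\rfloor$, consider the statistic
$$V=\frac1m\sum_{k=1}^m\Bigl[X\Bigl(\frac{2k}n\Bigr)-2X\Bigl(\frac{2k-1}n\Bigr)+X\Bigl(\frac{2k-2}n\Bigr)\Bigr].$$
Let $V_0,V_1$ be its two versions, built from the same field $B$. Since $(1-\cos\omega)^2f_h(\omega)$ is bounded, $\operatorname{var}V_0\le Cn^{-2h-1}$.

The kernel of $n^{h+1/2}V_0$ is therefore bounded in $L^2$. It is $O(n^{h-3/2})$ on compact sets, so it tends weakly to $0$. Smoothness of $B$ in $h$ gives
$$V_1=V_0+2\varepsilon_n\bigl(D+o_{L^2}(1)\bigr),\qquad D=\int_0^1\partial_hB(h,t)\,dt.$$
The kernel of $D$ is $-|\xi|^{-h-1/2}\log|\xi|\int_0^1(e^{it\xi}-1)\,dt$, which is not zero. It follows that
$$\operatorname{var}V_1=\operatorname{var}V_0+4\varepsilon_n^2\bigl(\operatorname{var}D+o(1)\bigr).$$

So $\operatorname{var}V_1/\operatorname{var}V_0$ stays above $1+c$, and it tends to infinity when $\beta<h+1/2$. Both variables are centred Gaussian. The laws $P_0,P_1$ in $\mathcal E_n$ therefore stay apart in total variation, and their distance tends to $1$ in the latter case. The inequality
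$$\|P_0-P_1\|_{TV}\le\|Q_0-Q_1\|_{TV}+2\Delta(\mathcal E_n,\mathcal G_n)$$
gives the result. ∎

### 5.7 Proof of Corollary 2

Here $\eta$ has its original value. By Theorem 1 we may work in $\mathcal G_n$. Put $\tau_n=(\log^2n/n)^{1/(2\eta+1)}$, so that
$$\rho_n=(n\tau_n)^{-1/2}=\tau_n^\eta/\log n.$$

*Upper bound.* The process $-Y_1/\log n$ has noise level $(2n\log^2n)^{-1/2}$ and drift
$$\bar H=H-\frac{S+\mu(H)}{\log n},$$
which is bounded in $C^\eta$. Let $\mathsf K$ be a bounded, compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,\lfloor\eta\rfloor$.

Let $\check H$ be the usual kernel estimator of $\bar H$, truncated to a compact neighbourhood of $[H_-,H_+]$ in $(0,1)$. Near $t^*$ its mean absolute error is $O((n\log^2n)^{-\eta/(2\eta+1)})$. This is $o(\rho_n)$ because $2\eta>1$.

The function $\Phi(H)-\Phi(\bar H)$ has $C^\eta$ norm $O(1/\log n)$. Hence
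$$\Phi(\check H(t^*))+\frac1{\tau_n}\int\mathsf K\Bigl(\frac{t-t^*}{\tau_n}\Bigr)\bigl[dY_2(t)-\Phi(\check H(t))\,dt\bigr]$$
estimates $\Phi(H(t^*))$ with mean absolute error
$$O\bigl(\tau_n^\eta/\log n+(n\tau_n)^{-1/2}\bigr)+o(\rho_n)=O(\rho_n).$$
It remains to project on $\Phi([H_-,H_+])$, apply $\Phi^{-1}$, and use Markov's inequality.

*Lower bound.* Fix $h\in(H_-,H_+)$ and a smooth compactly supported function $\phi$ with $\phi(0)=1$. Compare the parameter $(h,0)$ with
$$H_1(t)=h+c_0\rho_n\,\phi\Bigl(\frac{t-t^*}{\tau_n}\Bigr),\qquad S_1=(H_1-h)\log n-\mu(H_1)+\mu(h).$$
We have $\|H_1-h\|_{C^\eta}\le Cc_0/\log n$ and $\|S_1\|_{C^\eta}\le Cc_0$. So both parameters belong to $\Theta$ for small $c_0$.

They give the same law to $Y_1$. The two laws of $Y_2$ are within $Cc_0\rho_n\sqrt{n\tau_n}=Cc_0$ in total variation, while the two values of $H(t^*)$ differ by $c_0\rho_n$. Choosing $c_0$ with $Cc_0<1$ proves the claim for every $M<c_0/2$. ∎

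## References

[1] Bardet, J.-M., and Surgailis, D. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl. 123* (2013), 1004–1045.

[2] Benassi, A., Jaffard, S., and Roux, D. Elliptic Gaussian random processes. *Rev. Mat. Iberoam. 13* (1997).

[3] Bertrand, P. R., Fhima, M., and Guillin, A. Local estimation of the Hurst index of multifractional Brownian motion by Increment Ratio Statistic method. arXiv:1010.4849 (2010).

[4] Brouste, A., and Fukasawa, M. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist. 46* (2018).

[5] Brown, L. D., and Low, M. G. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist. 24* (1996). For fractional noise of known index, see [15].

[6] Butucea, C., Meister, A., and Rohde, A. Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751 (2024).

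[7] Ciesielski, Z., Kerkyacharian, G., and Roynette, B. Quelques espaces fonctionnels associés à des processus gaussiens. *Studia Math. 107* (1993).

[8] Dümbgen, L., and Spokoiny, V. G. Multiscale testing of qualitative hypotheses. *Ann. Statist. 29* (2001).

[9] Golubev, G. K., Nussbaum, M., and Zhou, H. H. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist. 38* (2010).

[10] Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[11] Ledoux, M., Nourdin, I., and Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal. 25* (2015).

[12] Mies, F., and Wilkens, B. Rough Hurst function estimation. arXiv:2511.10103 (2025).

[13] Nussbaum, M. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist. 24* (1996).

[14] Peltier, R. F., and Lévy Véhel, J. Multifractional Brownian motion: definition and preliminary results. INRIA report RR-2645 (1995).

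[15] Schmidt-Hieber, J. Asymptotic equivalence for regression under fractional noise. *Ann. Statist. 42* (2014).

[16] Reiß, M. Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist. 39* (2011).

[17] Shen, J., and Hsing, T. Hurst function estimation. *Ann. Statist. 48* (2020), 838–862.

[18] Torgersen, E. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.
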